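# Estimating Continuous Treatment Effects in Dependent Panel Data: A Sharp Threshold for De-Biased Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Klosin and Vilgalys (2022) prove asymptotic normality for a de-biased estimator of the average partial derivative (APD) in panels with additive fixed effects. They assume independent units, a fixed number of periods $T$, and an accurately estimated Riesz representer. We remove these three requirements for approximately sparse regressions. Treatments and covariates may be nonstationary and non-mixing, and may be identical across large blocks of units. Let $N=n(T-1)$, and let $G$ be the effective number of treatment shocks. For $p$ basis functions that are polynomial in the treatment, with coefficients in an $\ell_q$ ball, $q<1$, normal inference on the sample APD at rate $\sqrt N$ is possible when $G\gg N^q(\log pN)^{2-q}+\sqrt N\log pN$. For $p\ge N^2$ this condition is also necessary, including its logarithms.

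## 1 Introduction

Many continuous treatments are shared among units. One heat wave covers hundreds of counties, and one price change reaches every store in a chain. Such treatments also trend and persist. A panel may therefore contain many outcomes but few separate treatment shocks.

Klosin and Vilgalys (2022), henceforth KV, estimate the APD by applying automatic de-biased machine learning (Chernozhukov, Newey, and Singh 2022) to first differences. Their Theorem 2.1 gives asymptotic normality when units are i.i.d. and $T$ is fixed. It also requires a negligible interaction between the errors in the regression and in the Riesz representer, which they obtain from a product-rate condition. These assumptions exclude shared shocks.

The present paper has three results. The first is asymptotic normality at rate $\sqrt{nT}$, for any sequence $T\ge2$, with an overlap condition as the only restriction on dependence among treatments and covariates. No model of that dependence is estimated. No restricted eigenvalue condition is imposed, and the representer need not be sparse or learnable.

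The second result determines how many shocks are needed. Overlap defines an effective number of shocks $G$, such as the number of region-years when weather is common within regions. Put $L=\log(pN)$ and

$$\zeta_N=\Big(\frac{N^qL^{2-q}}{G}\Big)^{1/2}+\frac{\sqrt N\,L}{G}.\tag{1}$$

For bounded dictionaries that are polynomial in the treatment, $\zeta_N\to0$ suffices. Thus $G$ may be polynomially smaller than $N$. If $q\le1/2$ and $p$ is polynomial in $N$, blocks of almost $\sqrt N$ units may share the same treatment without slowing the rate.

The third result is a matching lower bound: no estimator has this property unless $\zeta_N\to0$. We also show that the product-rate argument fails under dependence. With $q\ge1$, one common coin flip per period rules out $\sqrt N$-consistency, even when the representer is known.

These results have costs. We assume $\ell_q$ sparsity and sub-Gaussian, locally dependent outcome errors, whereas KV state high-level conditions on the learners. The target is the APD over the observed panel, and we recover the population APD when units are independent. Without a restricted eigenvalue condition, we do not give a polynomial-time algorithm.

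Among panel papers, Wu, Sun, and Xiao (2026) treat average derivatives with endogenous regressors. They keep $T$ fixed and list growing $T$ as an open direction in that setting. Chen, Ma, and Yu (2026) obtain a $\sqrt{nT}$ limit for a treatment coefficient under a factor structure. Other de-biasing results for dependent data use mixing or near-epoch dependence (Semenova et al. 2023; Adamek, Smeekes, and Wilms 2023; Cao and Leung 2025) or multiway clustering (Chen and Chiang 2026). Deshpande, Javanmard, and Mehrabi (2019) use martingales to de-bias under adaptive sampling. Fixed-design methods (Armstrong and Kolesár 2018) allow any regressors, but the precision they deliver depends on the realized design.

The form of our estimator comes from the balancing literature (Javanmard and Montanari 2014; Athey, Imbens, and Wager 2018), most directly from Hirshberg and Wager (2021). For i.i.d. data, it is already known that the product rate can be avoided; see also Bradic et al. (2019), Gu et al. (2026), and Gu (2026). Law and Ritov (2019) study inference without compatibility conditions. What is new here is the existence of sufficiently accurate weights under overlap alone, down to the exact threshold (1). The lower bound for the first term in (1) adapts the sparse mixture argument of Cai and Guo (2017). The second term comes from rare covariate values and needs a different construction.

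Section 2 gives the model, the estimator, and the main theorem. Section 3 gives the lower bound, and Section 4 concludes. Technical assumptions and proofs are in the appendices.

## 2 Estimation

### 2.1 Notation and Definitions

There are $n$ units and $T\ge2$ periods. The treatment $D_{it}$ lies in an interval, $X_{it}$ denotes covariates, and $Z_{it}=(D_{it},X_{it})$. The $\sigma$-field $\mathcal Z$ generated by all the $Z_{it}$ is the *design*. We write $\partial$ for the derivative in the treatment and $\Delta f_{it}=f(Z_{it})-f(Z_{i,t-1})$.

The average over the $N=n(T-1)$ observations with $t\ge2$ is $\mathbb E_N$. Let $\|U\|_{N,\nu}=(\mathbb E_N|U|^\nu)^{1/\nu}$, with the maximum for $\nu=\infty$, and let $\|U\|_N=\|U\|_{N,2}$. For vectors, $|\beta|_q=(\sum_j|\beta_j|^q)^{1/q}$.

Limits are taken as $n\to\infty$. The data distribution, $T$, and $p$ may change with $n$, while the constants in the assumptions stay fixed. The letter $C$ denotes a constant depending only on those constants.

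### 2.2 Model

As in KV, potential outcomes satisfy

$$Y_{it}(d)=a_i+\gamma_0(d,X_{it})+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid\mathcal Z]=0 .$$

The fixed effects $a_i$ are unrestricted, and $X_{it}$ may include time indicators. The parameter of interest is the sample APD

$$\tau_N=\mathbb E_N[\partial\gamma_0].$$

Under common shocks, $\tau_N$ need not approach its expectation $\tau_0$.

For a bounded dictionary $b=(b_1,\dots,b_p)'$ and known $q\in(0,1)$ and $R$, we assume

$$\gamma_0=b'\beta_0+r,\qquad |\beta_0|_q\le R,\tag{2}$$

with a negligible remainder $r$. The errors may be heteroskedastic, serially correlated, and correlated between neighbors in a known graph. Assumptions 2 and 3 in Appendix A make these conditions precise.

#### 2.2.1 Overlap

Divide the $N$ observations into $m$ nonrandom groups, fix an order within each group, and set

$$G=N/m .$$

Let $\mathcal F_{it}$ be generated by the pairs $(Z_{js},Z_{j,s-1})$ of the observations that precede $(i,t)$ in its group. Let $\mathcal H_{it}$ be generated by $\mathcal F_{it}$, $X_{it}$, and $Z_{i,t-1}$.

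**Assumption 1 (overlap).** One of the following holds.

- **(S) Smooth dictionary.** We have $|\partial^2b_j|\le1$ for all $j$. Given $\mathcal H_{it}$, the treatment $D_{it}$ has a density $\pi_{it}$ that is absolutely continuous on $\mathbb R$. The score $S_{it}=-(\pi_{it}'/\pi_{it})(D_{it})$ satisfies $\mathbb E_NE|S|^\nu\le C$ for some $\nu\in[4,\infty)$.
- **(P) Polynomial-type dictionary.** There is a fixed finite vector of functions $\varphi(d)$, including the constant, whose span contains every $b_j(\cdot,x)$. Both $\varphi$ and $\partial\varphi$ are bounded. The smallest eigenvalue of $E[\varphi(D_{it})\varphi(D_{it})'\mid\mathcal H_{it}]$ is at least $\kappa>0$ almost surely. In this case set $\nu=\infty$.

Dependence between groups is unrestricted. The estimator uses neither the groups nor their order. For independent units, the periods can serve as groups. Then $G=n$, and the relevant conditioning variables are $(X_{it},D_{i,t-1},X_{i,t-1})$, as in KV's overlap condition.

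**Example 1 (regional shocks).** Units lie in regions $c(i)$ of size $m$, and

$$D_{it}=\mu_{it}+\eta_{c(i),t}.$$

The shocks $\eta_{c,t}$ are i.i.d. with a fixed density. Those of period $t$ are independent of the collection of earlier shocks and all $(\mu_{js},X_{js})$ with $s\le t$. Otherwise $\mu$ and $X$ are arbitrary, so they may contain factors, breaks, and spatial feedback.

Put the $j$th unit of every region in group $j$, and order by time. Then $G$ is the number of region-periods with $t\ge2$. The eigenvalue condition in (P) holds for polynomials of fixed degree if $\mu$ and $\eta$ are uniformly bounded. The score condition in (S) holds if the density of $\eta$ is absolutely continuous with score in $L^\nu$. To check either claim, first condition on $\mu_{it}$ as well, and then average.

### 2.3 Two-Stage Estimator

#### 2.3.1 Regression Function

Let $\hat\gamma=b'\hat\beta$, where

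$$\hat\beta\in\arg\min_{|\beta|_q\le R}\|\Delta Y-\Delta b'\beta\|_N^2 .$$

Put $\delta=(L/N)^{1/2-q/4}$ and $R_1=2^{1/q}R$, and let $u=u_N$ diverge slowly. The set of plausible estimation errors is

$$\mathcal E=\{\beta:\ |\beta|_q\le R_1,\ \|\Delta b'\beta\|_N\le u\delta\}.$$

#### 2.3.2 De-Biasing Term

For weights $\alpha\in\mathbb R^N$, define the imbalance $B(\alpha,\beta)=\mathbb E_N[\partial b-\alpha\Delta b]'\beta$ and the convex set

$$\mathcal A=\Big\{\alpha:\ \|\alpha\|_{N,\nu}\le u,\ \ \sup_{\beta\in\mathcal E}|B(\alpha,\beta)|\le\frac1{u\sqrt N}\Big\}.$$

Let $\tilde\alpha$ be any $\mathcal Z$-measurable pilot with $\|\tilde\alpha\|_N=O_p(1)$. It may be zero. It may also be KV's estimated representer, in which case we include the independent fold assignment in $\mathcal Z$. As in survey calibration (Deville and Särndal 1992), we move the pilot as little as possible:

$$\hat\alpha=\arg\min_{\alpha\in\mathcal A}\|\alpha-\tilde\alpha\|_N .$$

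If $\mathcal A$ is empty, set $\hat\alpha=\tilde\alpha$.

#### 2.3.3 De-Biased Estimator

The estimator is

$$\hat\tau=\mathbb E_N\big[\partial\hat\gamma+\hat\alpha(\Delta Y-\Delta\hat\gamma)\big].\tag{3}$$

Write $i\sim j$ if $i=j$ or the units are neighbors in the error graph. Define

$$V_N=\operatorname{var}\big(\sqrt N\,\mathbb E_N[\hat\alpha\Delta\varepsilon]\mid\mathcal Z\big),\qquad \hat V=\sum_{i\sim j}\hat U_i\hat U_j,\qquad \hat U_i=\frac1{\sqrt N}\sum_{t=2}^T\hat\alpha_{it}(\Delta Y_{it}-\Delta\hat\gamma_{it}),$$

where the sum in $\hat V$ is over ordered pairs.

#### 2.3.4 Asymptotic Normality

**Theorem 2.1 (asymptotic normality).** Let Assumptions 1–3 hold, and let $T\ge2$ be any sequence. Let $u\to\infty$ with $u\le\log N$ and $u^4/n\to0$.

- In case (S), suppose $mL=N^{o(1)}$.
- In case (P), suppose $\zeta_N\to0$, and take $u$ slow enough that $u^4\zeta_N\to0$.

Then $V_N+V_N^{-1}=O_p(1)$, $\ \hat\tau-\tau_N=\mathbb E_N[\hat\alpha\Delta\varepsilon]+o_p(N^{-1/2})$, and

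$$\sup_x\Big|P\Big(\sqrt{N/V_N}\,(\hat\tau-\tau_N)\le x\ \Big|\ \mathcal Z\Big)-\Phi(x)\Big|\xrightarrow{p}0 .\tag{4}$$

If also $u^4T\delta^{2-4/\nu}\to0$, then $\hat V/V_N\xrightarrow{p}1$. This last condition holds whenever $T$ is bounded, and in case (P) whenever $T=O(n)$.

Under KV's sampling scheme, the estimator has the same influence function as theirs.

**Corollary 2.2 (independent units).** In Theorem 2.1, let units be i.i.d., let $T$ be fixed, and let the groups be the periods. Let $\alpha_0=\alpha_0(t,Z_{it},Z_{i,t-1})$ have bounded $L^\nu$ norm and satisfy $\sum_{t\ge2}E[\partial b_{it}-\alpha_{0,it}\Delta b_{it}]=0$. Suppose $\|\tilde\alpha-\alpha_0\|_N\xrightarrow{p}0$, at any rate.

1. With $\psi=\partial\gamma_0-\tau_0+\alpha_0\Delta\varepsilon$ and $V=(T-1)^{-1}E(\sum_{t\ge2}\psi_{it})^2$, we have $\sqrt{N/V}(\hat\tau-\tau_0)\xrightarrow{d}\mathcal N(0,1)$. KV's unit-clustered variance estimator is consistent for $V$.
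2. Drop (2), and use in (3) any learner with $\|\tilde\alpha-\alpha_0\|_N\|\Delta\hat\gamma-\Delta\gamma_0\|_N=o_p(N^{-1/2})$. Then replacing $\tilde\alpha$ by $\hat\alpha$ changes the estimate by $o_p(N^{-1/2})$.

The term $\alpha_0\Delta\varepsilon$ appears in KV's appendix and variance estimator, although the display in their theorem omits it.

## 3 Lower Bound

Fix $q\in(0,2)$ and $R>0$. Let $m$ divide $n$, let $G\to\infty$, and let $p=2h+1\ge N^2$. Take the dictionary $b(d,x)=(d,x',dx')'$ on $[-1,1]^{1+h}$. Let $\mathcal P_N$ be the set of distributions in which:

- $\gamma_0=b'\beta_0$ with $|\beta_0|_q\le R$;
- the errors are i.i.d. $\mathcal N(0,1)$ and independent of the design;
- condition (P) holds with $m$ groups, $\varphi=(1,d)'$, and $\kappa=1/6$.

**Theorem 3.1 (necessity).**

1. If $\zeta_N\to\infty$, no estimator satisfies $\hat\tau-\tau_N=O_p(N^{-1/2})$ along every sequence in $\mathcal P_N$.
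2. If $\limsup\zeta_N>0$, no estimator satisfies (4), with a positive $\mathcal Z$-measurable $V_N=O_p(1)$, along every sequence in $\mathcal P_N$.

For $q<1$, the class $\mathcal P_N$ satisfies Assumptions 1–3. Hence (4) is attainable over $\mathcal P_N$ with $V_N=O_p(1)$ if and only if $\zeta_N\to0$.

**Corollary 3.2 (a known representer does not help).** Let $q\in[1,2)$, $m=1$, $T$ be fixed, and $L=o(\sqrt N)$. Restrict $\mathcal P_N$ so that each unit's history $(Z_{i1},\dots,Z_{iT})$ is uniform on $([-1,1]\times\{\pm1\}^h)^T$. Then $\alpha_0=3D_{it}$ is a known representer, but no estimator is $\sqrt N$-consistent along every sequence in the restricted class.

If the units were also independent, $\mathbb E_N[3D\Delta Y]$ would be $\sqrt N$-consistent. The failure is therefore due to dependence.

## 4 Conclusion

De-biased inference on the APD does not require independent or weakly dependent treatments. It requires enough treatment shocks relative to the sparsity of the regression, and (1) gives the exact requirement for polynomial-type dictionaries. For general smooth dictionaries, our result covers $mL=N^{o(1)}$, and the exact threshold remains open.

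## References

Adamek, R., S. Smeekes, and I. Wilms. 2023. "Lasso inference for high-dimensional time series." *Journal of Econometrics* 235.

Armstrong, T., and M. Kolesár. 2018. "Optimal inference in a class of regression models." *Econometrica* 86.

Athey, S., G. Imbens, and S. Wager. 2018. "Approximate residual balancing." *Journal of the Royal Statistical Society B* 80.

Bercu, B., and A. Touati. 2008. "Exponential inequalities for self-normalized martingales with applications." *Annals of Applied Probability* 18.

Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu. 2019. "Minimax semiparametric learning with approximate sparsity." arXiv:1912.12213.

Cai, T. T., and Z. Guo. 2017. "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity." *Annals of Statistics* 45.

Cao, J., and M. Leung. 2025. "Neighborhood stability in double/debiased machine learning with dependent data." arXiv:2511.10995.

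Chen, B., Y. Ma, and Q. Yu. 2026. "Semiparametric inference in panel data with interactive and high-dimensional confounding." arXiv:2611.14385.

Chen, K., and H. Chiang. 2026. "Cross-fitting-free debiased machine learning with multiway dependence." arXiv:2602.11333.

Chernozhukov, V., W. Newey, and R. Singh. 2022. "Automatic debiased machine learning of causal and structural effects." *Econometrica* 90.

Deshpande, Y., A. Javanmard, and M. Mehrabi. 2019. "Online debiasing for adaptively collected high-dimensional data with applications to time series analysis." arXiv:1911.01040.

Deville, J.-C., and C.-E. Särndal. 1992. "Calibration estimators in survey sampling." *Journal of the American Statistical Association* 87.

Gu, Y. 2026. "Optimal use of a black-box learner in semiparametric estimation." arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan. 2026. "Optimally taming biases in black-box models for efficient semiparametric estimation." arXiv:2606.06368.

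Hirshberg, D., and S. Wager. 2021. "Augmented minimax linear estimation." *Annals of Statistics* 49.

Janson, S. 2004. "Large deviations for sums of partly dependent random variables." *Random Structures & Algorithms* 24.

Javanmard, A., and A. Montanari. 2014. "Confidence intervals and hypothesis testing for high-dimensional regression." *Journal of Machine Learning Research* 15.

Klosin, S., and M. Vilgalys. 2022. "Estimating continuous treatment effects in panel data using machine learning with a climate application." arXiv:2207.08789.

Law, M., and Y. Ritov. 2019. "Inference without compatibility." arXiv:1903.06295.

Mendelson, S. 2015. "Learning without concentration." *Journal of the ACM* 62.

Ossiander, M. 1987. "A central limit theorem under metric entropy with $L_2$ bracketing." *Annals of Probability* 15.

Raskutti, G., M. Wainwright, and B. Yu. 2011. "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls." *IEEE Transactions on Information Theory* 57.

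Ross, N. 2011. "Fundamentals of Stein's method." *Probability Surveys* 8.

Semenova, V., M. Goldman, V. Chernozhukov, and M. Taddy. 2023. "Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence." *Quantitative Economics* 14.

Wu, P., K. Sun, and Z. Xiao. 2026. "Double/debiased machine learning for continuous treatment effects in panel data with endogeneity." arXiv:2605.17910.

## Appendix A: Asymptotic Normality

**Assumption 2 (approximate sparsity).** Equation (2) holds with $q\in(0,1)$ and $\sup(|r|+|\partial r|)=o(N^{-1/2})$. Each $b_j$ is continuously differentiable in $d$, with $|b_j|,|\partial b_j|\le1$. Also $1/|\mathbb E_N\partial b_1|=O_p(1)$, as when $b_1$ is a fixed nonzero multiple of $d$.

**Assumption 3 (errors).** There is a known graph on the units with degree at most a constant $J$. Given $\mathcal Z$, the errors of two disjoint sets of units with no edge between them are independent. For constants $\sigma_0,\sigma>0$ and all $w\in\mathbb R^{nT}$,

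$$\operatorname{var}(w'\varepsilon\mid\mathcal Z)\ge\sigma_0^2|w|_2^2,\qquad E[e^{w'\varepsilon}\mid\mathcal Z]\le e^{\sigma^2|w|_2^2/2}.$$

The conditions of Theorem 2.1 are in force throughout this appendix. They imply $1\le L\le\sqrt N$ for large $N$. Put $f_\beta=b'\beta$, $\mathcal B=\{\beta:|\beta|_q\le R_1\}$, $k=\lceil(N/L)^{q/2}\rceil$, and $\omega=R_1k^{1-1/q}$. Then

$$N^{-1}\le\delta^2\le kL/N\le2\delta^2,\qquad \omega\le R_1k\sqrt{L/N},\qquad \omega^2/k\le C\delta^2.\tag{5}$$

### A.1 Preliminary Lemmas

Call an array $U$ *adapted* if $U_{it}$ is measurable with respect to $\mathcal H_{it}$ and $D_{it}$. Let $\mathsf EU$ be the array $E[U_{it}\mid\mathcal F_{it}]$, and put $\bar{\mathbb E}U=\mathbb E_N[U+\mathsf EU]$.

The first lemma combines the grouping device of Janson (2004) with an inequality of Bercu and Touati (2008).

**Lemma A.1.** Let $U$ be adapted and square integrable, and fix $x,\theta>0$. Each of (i) and (ii) holds with probability at least $1-2e^{-x}$.

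(i) If $0\le U\le1$, then $\mathbb E_NU\le2\mathbb E_N\mathsf EU+x/G$ and $\mathbb E_N\mathsf EU\le2\mathbb E_NU+2x/G$.

(ii) $|\mathbb E_N[U-\mathsf EU]|\le2\theta\,\bar{\mathbb E}U^2+x/(\theta G)$.

(iii) Suppose at most $2p^2$ adapted arrays $U^j$ share an adapted envelope $F$ with $\mathbb E_NEF^2\le C$. Then $\max_j|\mathbb E_N[U^j-\mathsf EU^j]|=O_p(\sqrt{L/G})$.

*Proof.* Let $\Xi$ be adapted with $\mathsf Ee^\Xi\le1$. Its sum over any group has exponential moment at most one. Since $G\,\mathbb E_N\Xi$ is the average of the $m$ group sums, convexity and Markov's inequality give $P(\mathbb E_N\Xi>x/G)\le e^{-x}$.

For (i), take $\Xi=U-2\mathsf EU$ and $\Xi=\mathsf EU/2-U$. These are valid because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

For (ii), let $M=U-\mathsf EU$ and take $\Xi=\pm\theta M-\theta^2(M^2+\mathsf EM^2)/2$. This is valid because $e^{y-y^2/2}\le1+y+y^2/2$. Then use $M^2+\mathsf EM^2\le2U^2+3\mathsf EU^2$.

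For (iii), apply (ii) with $\theta=\sqrt{L/G}$ and $x=3L$, and take a union bound. ∎

Let $\Lambda_s$ be the set of vectors with $\ell_1$ norm at most $R_1$ and at most $s$ nonzero entries, each a multiple of $N^{-2}$. Then $\log|\Lambda_s|\le CsL$.

Let $|\beta|_{(j)}$ be the $j$th largest absolute entry of $\beta$, and put $t_s(\beta)=\sum_{j>s}|\beta|_{(j)}$. For $\beta\in\mathcal B$ and $s\ge1$,

$$t_s(\beta)\le|\beta|_{(s)}^{1-q}R_1^q\le R_1s^{1-1/q}.$$

The next lemma is Maurey's sampling argument.

**Lemma A.2.** Let $Q$ be a positive semidefinite quadratic form whose diagonal entries are at most $M$. For $\beta\in\mathcal B$ and $1\le s\le N/2$, there is $\beta^\circ\in\Lambda_{2s}$ with

$$|\beta-\beta^\circ|_1\le2R_1s^{1-1/q}+N^{-1},\qquad Q(\beta-\beta^\circ)\le2M(R_1^2s^{1-2/q}+N^{-2}).$$

*Proof.* Keep the $s$ largest entries. If $t_s>0$, replace the rest by the average of $s$ independent vectors, each equal to $t_s\operatorname{sign}(\beta_j)e_j$ with probability $|\beta_j|/t_s$, where $j$ ranges over the remaining coordinates. The error has $\ell_1$ norm at most $2t_s$ and expected $Q$-value at most $Mt_s^2/s$. Choose a realization within this bound and round it toward zero. Rounding moves it by at most $2s/N^2$ in $\ell_1$, and $Q(x)\le M|x|_1^2$. ∎

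The following rate is due to Raskutti, Wainwright, and Yu (2011) for independent Gaussian errors.

**Lemma A.3.** $P(\hat\beta-\beta_0\in\mathcal E)\to1$.

*Proof.* For any $\mathcal Z$-measurable array $F$, the average $\mathbb E_N[F\Delta\varepsilon]$ is conditionally sub-Gaussian with variance proxy $4\sigma^2\|F\|_N^2/N$. So, with probability tending to one,

$$|\mathbb E_N[\Delta b\,\Delta\varepsilon]|_\infty\le C\sqrt{L/N},\qquad|\mathbb E_N[\Delta f_{\beta^\circ}\Delta\varepsilon]|\le C\delta\|\Delta f_{\beta^\circ}\|_N\quad\text{for all }\beta^\circ\in\Lambda_{2k}.$$

Let $\beta=\hat\beta-\beta_0\in\mathcal B$. Apply Lemma A.2 with $s=k$ and $Q(x)=\|\Delta f_x\|_N^2$. The least squares inequality and (5) give

$$\|\Delta f_\beta\|_N^2\le2\mathbb E_N[\Delta f_\beta(\Delta\varepsilon+\Delta r)]\le C\delta(\|\Delta f_\beta\|_N+\delta).$$

Hence $\|\Delta f_\beta\|_N\le C\delta\le u\delta$ eventually. ∎

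### A.2 Existence of De-Biasing Weights

Call an adapted array $\alpha^*$ a *representer* if $\mathbb E_N\mathsf E[\partial b-\alpha^*\Delta b]=0$, and if $\mathbb E_NE|\alpha^*|^\nu\le C$ in case (S) or $|\alpha^*|\le C$ in case (P).

**Lemma A.4.** A representer exists, and each representer belongs to $\mathcal A$ with probability tending to one. Moreover, $\sup_{\beta\in\mathcal E}\|\partial f_\beta\|_N\xrightarrow{p}0$.

*Proof.* In case (S), integration by parts shows that $S$ is a representer. In case (P), take

$$\alpha^*_{it}=\varphi(D_{it})'E[\varphi\varphi'\mid\mathcal H_{it}]^{-1}E[\partial\varphi\mid\mathcal H_{it}].$$

Now fix any representer. The norm constraint in $\mathcal A$ holds with probability tending to one, so it remains to bound the imbalance. Put $g(\beta)=\partial f_\beta-\alpha^*\Delta f_\beta$ and $B(\beta)=\mathbb E_Ng(\beta)$. Lemma A.1(iii) gives

$$\sup_{\beta\ne0}|B(\beta)|/|\beta|_1=O_p(\sqrt{L/G}).\tag{6}$$

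*Step 1: mean squares.* Let $v=u\delta+(L/G)^{1/4}$, which tends to zero. Apply Lemma A.1(iii) to the entries of $\Delta b\Delta b'$ and $\partial b\,\partial b'$. Uniformly on $\mathcal B$, the averages $\mathbb E_N$ and $\mathbb E_N\mathsf E$ of $(\Delta f_\beta)^2$ then differ by $O_p(\sqrt{L/G})$. The same holds for $(\partial f_\beta)^2$.

In case (S), integration by parts, as in KV's reverse Poincaré lemma, gives

$$\mathsf E(\partial f_\beta)^2=\mathsf E[\Delta f_\beta(S\,\partial f_\beta-\partial^2f_\beta)].$$

In case (P), $\mathsf E(\partial f_\beta)^2\le C\,\mathsf E(\Delta f_\beta)^2$ by (8) below. Using Cauchy–Schwarz in the first case, we obtain in both cases

$$\sup_{\mathcal E}\bar{\mathbb E}(\Delta f_\beta)^2=O_p(v^2),\qquad\sup_{\mathcal E}\bar{\mathbb E}(\partial f_\beta)^2=O_p(v).\tag{7}$$

This proves the last claim of the lemma.

*Step 2: case (S).* Let $Q(\beta)=\bar{\mathbb E}g(\beta)^2$. Its largest diagonal entry is $O_p(1)$. Since $\Delta f_\beta$ is bounded on $\mathcal B$ and $\bar{\mathbb E}(\alpha^*)^4=O_p(1)$, Cauchy–Schwarz and (7) give $\sup_{\mathcal E}Q=O_p(v)$.

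Take $s=\lceil v^{-1/2}\rceil$ and $\eta=v+s^{1-2/q}$. The approximations from Lemma A.2 satisfy $Q(\beta^\circ)=O_p(\eta)$ uniformly over $\beta\in\mathcal E$. Apply Lemma A.1(ii) over $\Lambda_{2s}$ with $x=CsL$ and $\theta=\sqrt{sL/(G\eta)}$, and apply (6) to $\beta-\beta^\circ$. This yields

$$\sqrt N\sup_{\mathcal E}|B|=O_p\Big(\sqrt{mL}\,\big(\sqrt{sv}+s^{1-1/q}+N^{-1}\big)\Big).$$

Here $v\le N^{-1/4+o(1)}$ and $q<1$. The right side is thus $O_p(N^{-c})$ for some $c>0$, which is $o_p(1/u)$.

*Step 3: case (P), counting large values.* When $G\ll N$, the bound of Step 2 is too crude. We instead separate observations by the size of the function being balanced. The argument draws on the truncation of Ossiander (1987) and the small-ball method of Mendelson (2015).

The function $d\mapsto f_\beta(d,X_{it})-f_\beta(Z_{i,t-1})$ is a linear combination of $\varphi$. Let $c_{it}(\beta)$ be the Euclidean length of its coefficient vector. This is an $\mathcal H_{it}$-measurable seminorm in $\beta$, and

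$$\kappa c(\beta)^2\le E[(\Delta f_\beta)^2\mid\mathcal H],\qquad|\Delta f_\beta|+|\partial f_\beta|\le Cc(\beta),\qquad c(\beta)\le C_0|\beta|_1,\tag{8}$$

where $C_0=2/\sqrt\kappa$. The Paley–Zygmund inequality gives a constant $\kappa_1>0$ with $P(|\Delta f_\beta|\ge\kappa_1c(\beta)\mid\mathcal H)\ge\kappa_1$. Therefore

$$\kappa_1\mathsf E1\{c(\beta)>z\}\le\mathsf E1\{|\Delta f_\beta|>\kappa_1z\}.$$

Apply Lemma A.1(i) to both indicators. For fixed $\beta$ and $z$, with probability at least $1-4e^{-x}$,

$$\bar{\mathbb E}1\{c(\beta)>z\}\le C\,\mathbb E_N1\{|\Delta f_\beta|>\kappa_1z\}+Cx/G.\tag{9}$$

Set $\theta=\sqrt m$ and $A=\max(4C_0,10/\kappa_1)$. By (5), $\theta\omega\le2R_1\zeta_N$, so $\theta\omega\le1$ eventually. Consider the levels $y=2^j/\theta$, $j\ge0$. At most $C\log N$ of them are at most $R_1$. With probability tending to one, (9) holds with $z=Ay/2$ and $x=CsL$, simultaneously for those levels, all $1\le s\le k$, and all vectors in $\Lambda_s$. We work on this event.

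For $\beta\in\mathcal B$, let $s(y)$ be the least $s\ge0$ with $t_s(\beta)\le y$. Then $s(y)\le k$. We claim that, at every level,

$$\bar{\mathbb E}1\{c(\beta)>Ay\}\le C\,\mathbb E_N1\{|\Delta f_\beta|>y\}+Cs(y)L/G.\tag{10}$$

If $s(y)=0$, the left side vanishes by (8). Otherwise $y<R_1$. Keep the $s(y)$ largest entries and round toward zero, obtaining $\beta^\dagger\in\Lambda_{s(y)}$ with $|\beta-\beta^\dagger|_1\le2y$. Then $c(\beta)>Ay$ implies $c(\beta^\dagger)>Ay/2$. Also, $|\Delta f_{\beta^\dagger}|>\kappa_1Ay/2\ge5y$ implies $|\Delta f_\beta|>y$. So (9) for $\beta^\dagger$ gives (10).

*Step 4: summing over levels.* We have

$$c\,1\{c>A/\theta\}\le2A\sum_yy1\{c>Ay\},\qquad\sum_yy1\{|a|>y\}\le2\theta a^2,\qquad\sum_yy\,s(y)\le2\sum_{s\ge0}t_s1\{t_s>1/\theta\}.$$

If $q\le1/2$, the last sum over $s$ is at most

$$\sum_jj|\beta|_{(j)}\le\Big(\sum_j|\beta_j|^{1/2}\Big)^2\le R_1 .$$

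If $q>1/2$, only $s\le s_*=(R_1\theta)^{q/(1-q)}$ contribute, and $s_*\le k$ because $\theta\omega\le1$. The sum is then at most $R_1+CR_1s_*^{2-1/q}\le R_1+Ck/\theta$.

Multiplying (10) by $y$ and summing therefore gives, for all $\beta\in\mathcal B$,

$$\bar{\mathbb E}\big[c(\beta)1\{c(\beta)>A/\theta\}\big]\le C\theta\|\Delta f_\beta\|_N^2+C\Big(1+\frac k\theta\Big)\frac LG.\tag{11}$$

*Step 5: small values.* For fixed $\beta^\circ\in\Lambda_{2k}$, put $I=1\{c(\beta^\circ)\le2A/\theta\}$ and $g_1=g(\beta^\circ)I$. The arrays $\theta^2g_1^2$ and $\theta^2(\Delta f_{\beta^\circ})^2I$ are bounded by a constant. Since $I$ is $\mathcal H$-measurable, (8) gives $\mathsf Eg_1^2\le C\,\mathsf E[(\Delta f_{\beta^\circ})^2I]$.

Two applications of Lemma A.1(i) now give $\bar{\mathbb E}g_1^2\le C\|\Delta f_{\beta^\circ}\|_N^2+Cx/(\theta^2G)$. Use Lemma A.1(ii) and a union bound with $x=CkL$. With probability tending to one,

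$$|\mathbb E_N[g_1-\mathsf Eg_1]|\le C\theta\|\Delta f_{\beta^\circ}\|_N^2+\frac{CkL}{\theta G}\qquad\text{for all }\beta^\circ\in\Lambda_{2k}.\tag{12}$$

Given $\beta\in\mathcal E$, choose $\beta^\circ$ from Lemma A.2 with $s=k$ and $Q(x)=\|\Delta f_x\|_N^2$. Then

$$\|\Delta f_{\beta^\circ}\|_N\le Cu\delta,\qquad|\beta-\beta^\circ|_1\le2\omega+N^{-1}\le3/\theta .$$

Thus $c(\beta^\circ)\le c(\beta)+A/\theta$. Where $I=0$, it follows that $c(\beta)>A/\theta$ and $c(\beta^\circ)\le2c(\beta)$. Since $\mathbb E_N\mathsf Eg(\beta^\circ)=0$,

$$|B(\beta^\circ)|\le|\mathbb E_N[g_1-\mathsf Eg_1]|+C\,\bar{\mathbb E}\big[c(\beta)1\{c(\beta)>A/\theta\}\big].$$

Combine this with (6), (11), (12), and then (5):

$$\sup_{\mathcal E}|B|=O_p\Big(\theta u^2\delta^2+\frac{kL}{\theta G}+\frac LG+(\omega+N^{-1})\sqrt{\frac LG}\Big)=O_p\Big(\frac{u^2kL}{\sqrt{NG}}+\frac LG\Big).$$

Hence $\sqrt N\sup_{\mathcal E}|B|=O_p(u^2\zeta_N)=o_p(1/u)$. ∎

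### A.3 Proof of Theorem 2.1

*Expansion.* By Lemmas A.3 and A.4, we may work on the event that $\alpha^*\in\mathcal A$ and $\beta=\hat\beta-\beta_0\in\mathcal E$. There $\|\hat\alpha-\tilde\alpha\|_N\le\|\alpha^*-\tilde\alpha\|_N$, so $\|\hat\alpha\|_N=O_p(1)$. Substituting the model into (3) gives

$$\hat\tau-\tau_N=\mathbb E_N[\hat\alpha\Delta\varepsilon]+B(\hat\alpha,\beta)-\mathbb E_N[\partial r-\hat\alpha\Delta r].$$

The last two terms are $o_p(N^{-1/2})$.

*Variance bounds.* Put $w_{it}=\hat\alpha_{it}-\hat\alpha_{i,t+1}$, with $\hat\alpha_{i1}=\hat\alpha_{i,T+1}=0$. Then $N\mathbb E_N[\hat\alpha\Delta\varepsilon]=w'\varepsilon$, so

$$\sigma_0^2|w|_2^2/N\le V_N\le4\sigma^2\|\hat\alpha\|_N^2 .$$

Eventually $(\delta/2)e_1\in\mathcal E$. This gives $|B(\hat\alpha,e_1)|\le2/(u\sqrt N\delta)\le2/u$. Since $nT\le2N$,

$$|\mathbb E_N\partial b_1|-2/u\le|\mathbb E_N[\hat\alpha\Delta b_1]|=\frac1N\Big|\sum_{i,t}w_{it}b_1(Z_{it})\Big|\le\sqrt{2|w|_2^2/N}.$$

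By Assumption 2, $V_N^{-1}=O_p(1)$.

*Normality.* Let $U_i=N^{-1/2}\sum_tw_{it}\varepsilon_{it}$. The weights are $\mathcal Z$-measurable, so Assumption 3 gives

$$\sum_iE[U_i^2\mid\mathcal Z]=O_p(1),\qquad\sum_iE[U_i^4\mid\mathcal Z]\le\frac C{N^2}\sum_i\Big(\sum_t\hat\alpha_{it}^2\Big)^2\le\frac{Cu^4}n .\tag{13}$$

By Cauchy–Schwarz, $\sum_iE[|U_i|^3\mid\mathcal Z]\xrightarrow{p}0$.

We use the following bound (Ross 2011, Section 3.2). Let centered variables $U_i$ have a dependency graph of degree at most $J$, and let their sum have variance $V$. The Wasserstein distance between $V^{-1/2}\sum_iU_i$ and $\mathcal N(0,1)$ is at most

$$C_J\Big\{V^{-3/2}\sum_iE|U_i|^3+V^{-1}\Big(\sum_iEU_i^4\Big)^{1/2}\Big\}.$$

Applying this conditionally on $\mathcal Z$, together with the expansion, proves (4).

*Cluster-robust variance.* The sum $\sum_{i\sim j}U_iU_j$ has conditional mean $V_N$. Each summand is conditionally independent of all but boundedly many others, so its conditional variance is at most $C\sum_iE[U_i^4\mid\mathcal Z]=o_p(1)$.

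Since $\Delta f_\beta$ is bounded, Hölder's inequality gives $\|\hat\alpha\Delta f_\beta\|_N^2\le Cu^2(u\delta)^{2-4/\nu}$. Therefore

$$\sum_i(\hat U_i-U_i)^2\le T\|\hat\alpha(\Delta f_\beta-\Delta r)\|_N^2\le Cu^4T\delta^{2-4/\nu}+o_p(1).$$

The matrix $(1\{i\sim j\})$ has operator norm at most $J+1$, and $\sum_iU_i^2=O_p(1)$. Thus $\hat V-V_N\xrightarrow{p}0$ under the stated condition.

That condition holds for bounded $T$ because $\delta\le N^{-1/8}$. In case (P), it holds for $T=O(n)$ because $\delta^2\le\zeta_N/\sqrt N$. ∎

**Remark (a convex implementation).** Suppose an estimator satisfies $|\hat\beta-\beta_0|_1=O_p((L/N)^{(1-q)/2})$, the usual Lasso rate under a restricted eigenvalue condition. Replace $\mathcal E$ by the $\ell_1$ ball of radius $u(L/N)^{(1-q)/2}$. The balance constraint becomes $2p$ linear inequalities. By (6), it is feasible under either (S) or (P) once $u^4N^qL^{2-q}/G\to0$, and it forces $B(\hat\alpha,e_1)\to0$. The proof of (4) then applies.

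### A.4 Proof of Corollary 2.2

With periods as groups, $\mathsf E$ acts on functions of $(Z_{it},Z_{i,t-1})$ as the unconditional expectation. Thus $\alpha_0$ is a representer. By Lemma A.4, with probability tending to one,

$$\|\hat\alpha-\tilde\alpha\|_N\le\|\alpha_0-\tilde\alpha\|_N .$$

Conditional variances show that $\mathbb E_N[(\hat\alpha-\tilde\alpha)\Delta\varepsilon]$ and $\mathbb E_N[(\hat\alpha-\alpha_0)\Delta\varepsilon]$ are $o_p(N^{-1/2})$. Lemma A.4 does not use (2), so part 2 follows by Cauchy–Schwarz.

For part 1, the expansion becomes $\hat\tau-\tau_0=\mathbb E_N\psi+o_p(N^{-1/2})$, and $E\psi_{it}^4\le C$. The conditional variance of $\sqrt N\mathbb E_N[\alpha_0\Delta\varepsilon]$ equals $V_N+o_p(1)$ and has mean at most $V$. Hence $V$ is bounded away from zero, and Lyapunov's theorem applies.

Finally, put $\hat\psi=\partial\hat\gamma+\hat\alpha(\Delta Y-\Delta\hat\gamma)-\hat\tau$. The norms $\|\partial f_\beta\|_N$, $\|\hat\alpha\Delta f_\beta\|_N$, and $\|(\hat\alpha-\alpha_0)\Delta\varepsilon\|_N$ are all $o_p(1)$, so $\|\hat\psi-\psi\|_N=o_p(1)$. Chebyshev's inequality then gives $N^{-1}\sum_i(\sum_t\hat\psi_{it})^2-V\xrightarrow{p}0$. ∎

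## Appendix B: Details of the Lower Bound

**Lemma B.1.** There is $c>0$, depending only on $(q,R)$, with the following property. Fix $M>0$. Along any subsequence with $\zeta_N\ge2M$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P_N$ such that:

- the total variation distance between the two laws of the data tends to zero;
- $\tau_N=0$ under $\Pi_0$;
- $\sqrt N\tau_N\ge cM$ with probability tending to one under $\Pi_1$.

*Proof.* Set $a_i=0$ and form regions of $m$ units. All units in a region-period *cell* share the same $Z$. Given the parameter, cells will be independent, and the density of $D$ given $X$ will be at least $1/4$ on $[-1,1]$. With the groups of Example 1, (P) then holds with $\kappa=1/6$.

There are $G$ cells with $t\ge2$, and at most $2G$ cells in all. Below, $c_0>0$ is a small constant depending only on $(q,R)$. Splitting the subsequence if necessary, we consider two cases.

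*Case 1: $\sqrt NL/G\ge M$.* Select $\ell=\lfloor\min(G,\log_2h)\rfloor$ cells with $t\ge2$. Then $\ell\to\infty$. Choose deterministic covariates whose columns, restricted to these cells, include every vector in $\{0,1\}^\ell$. In all other cells, set $X=0$ and let $D$ be uniform.

For any $\xi\in[0,1]^\ell$ and $z\in\{0,1\}^\ell$, there is an admissible $\gamma_0$ equal to $c_0(\xi_j+z_jd/4)$ in selected cell $j$ and zero in the other cells. Indeed, binary expansion writes $\xi$ as a combination of columns with coefficients $2^{-1},2^{-2},\dots$, and the slope uses one interaction term. By subadditivity, the resulting coefficient vector has $\ell_{\min(q,1)}$ quasi-norm at most $Cc_0\le R$.

Under both priors, draw $(D_j,y_j)$ independently and uniformly on $[-1,1]\times[0,1]$. Under $\Pi_0$, put $z_j=0$. Under $\Pi_1$, put $z_j=1$ if $|y_j-D_j/4-1/2|\le1/4$ and an independent fair coin shows heads, and put $z_j=0$ otherwise. In both cases let $\xi_j=y_j-z_jD_j/4\in[0,1]$.

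The prior is the marginal law of $(\xi,z)$, and the design follows its conditional law given $(\xi,z)$. The conditional density of $D_j$ is either uniform or proportional to a function with values in $\{1/2,1\}$. It is therefore at least $1/4$.

The mean outcome in cell $j$ is $c_0y_j$ under both priors, so the two laws of the data are identical. Under $\Pi_0$, $\tau_N=0$. Under $\Pi_1$, $\tau_N=c_0\sum_jz_j/(4G)$, and the $z_j$ are i.i.d. with mean $1/4$. Since $L\le\frac32\log p$, with probability tending to one

$$\sqrt N\tau_N\ge\frac{c_0\sqrt N\ell}{32G}\ge c\min(\sqrt N,M).$$

*Case 2: $\sqrt NL/G<M$.* The first term of (1) is now at least $M$, and $L<M\sqrt G$. With $k=\lceil(N/L)^{q/2}\rceil$, put

$$s=\min\big(k,\lceil M\sqrt G/L\rceil\big),\qquad\rho=c_0\sqrt{L/G},\qquad\vartheta=s\rho^2.$$

Then $M\le sL/\sqrt G\le2M$. It follows that $c_0^2M\le\vartheta\sqrt G\le2c_0^2M$ and $s\rho\to0$.

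Draw a set $\mathcal S$ by choosing one coordinate uniformly from each of $s$ disjoint blocks of size $\lfloor h/s\rfloor$. Let $\mu(x)=\rho\sum_{j\in\mathcal S}x_j$, so that $\sup|\mu|\to0$. Under $\Pi_\iota$, $\iota\in\{0,1\}$, the covariates are uniform on $\{\pm1\}^h$, the treatment has conditional density $(1+\iota\mu d)/2$, and

$$\gamma_0(d,x)=\frac{\lambda(d,x)}{\sqrt{m(1-\vartheta)}},\qquad\lambda=\iota\vartheta d-\mu .$$

Then $|\beta_0|_q^q\le2c_0^q+o(1)\le R^q$. Also $\tau_N=0$ under $\Pi_0$, while $\sqrt N\tau_N\ge\vartheta\sqrt G\ge c_0^2M$ under $\Pi_1$.

Deviations of outcomes from their cell means are independent of the design and the cell means, and have the same law under both priors. We discard them. Each cell mean, multiplied by $\sqrt{m(1-\vartheta)}$, is conditionally $\mathcal N(\lambda,1-\vartheta)$. We compare both mixtures with a reference law in which $X$ and $D$ are independent and uniform, and the scaled mean is an independent $\mathcal N(0,1)$ variable.

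Take two independent draws $\mathcal S_1,\mathcal S_2$, with corresponding functions $\mu_1,\mu_2,\lambda_1,\lambda_2$. Put $\chi=E\mu_1\mu_2=\rho^2|\mathcal S_1\cap\mathcal S_2|\le\vartheta$. By a Gaussian integral, the inner product of the two one-cell likelihood ratios is $E[WK]$, where $W=(1+\iota\mu_1D)(1+\iota\mu_2D)$ and

$$\begin{aligned}K&=(1-\vartheta^2)^{-1/2}\exp\Big\{\frac{2\lambda_1\lambda_2-\vartheta(\lambda_1^2+\lambda_2^2)}{2(1-\vartheta^2)}\Big\}\\&=1+\lambda_1\lambda_2+\tfrac12(\lambda_1^2-\vartheta)(\lambda_2^2-\vartheta)+O(\lambda_1^6+\lambda_2^6+\vartheta^3).\end{aligned}$$

Rademacher sums satisfy $E\mu^2=\vartheta$, $E\mu_1^2\mu_2^2\le\vartheta^2+2\chi^2$, and $E|\mu|^j\le C_j\vartheta^{j/2}$. Using $ED^2=1/3$ and $ED^4=1/5$, we find

$$\begin{aligned}EW&=1+\iota\chi/3,\\E[W\lambda_1\lambda_2]&=\chi+\iota\Big\{\frac{\vartheta^2-2\vartheta(\vartheta+\chi)+E\mu_1^2\mu_2^2}3+\frac{\vartheta^2\chi}5\Big\}\le\chi\Big(1+\frac{\vartheta^2}5\Big),\\\tfrac12E[W(\lambda_1^2-\vartheta)(\lambda_2^2-\vartheta)]&\le\chi^2+C\vartheta^{5/2}.\end{aligned}$$

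Hence $E[WK]\le1+2\chi+C\vartheta^{5/2}$ eventually.

Now $G\vartheta^{5/2}\to0$, and $|\mathcal S_1\cap\mathcal S_2|$ is binomial with parameters $s$ and $1/\lfloor h/s\rfloor$. The second moment of either mixture likelihood ratio is therefore at most

$$e^{o(1)}E\exp\big(4c_0^2L|\mathcal S_1\cap\mathcal S_2|\big)\le\exp\Big(o(1)+\frac{s\,e^{4c_0^2L}}{\lfloor h/s\rfloor}\Big).$$

This tends to one, because $s^2=O(N)=O(\sqrt p)$ and $e^{4c_0^2L}\le p^{1/4}$ for small $c_0$. Both mixtures thus converge to the reference law in total variation. ∎

*Proof of Theorem 3.1.* A property that holds along every sequence in $\mathcal P_N$ holds asymptotically uniformly, by a diagonal argument.

For part 1, a $\sqrt N$-consistent estimator would therefore admit a constant $K_0$ with

$$\limsup_N\ \sup_{\mathcal P_N}P(\sqrt N|\hat\tau-\tau_N|>K_0)\le1/4 .\tag{14}$$

Apply Lemma B.1 with $cM>2K_0$. The event $\{\sqrt N\hat\tau\le K_0\}$ has probability at least $3/4-o(1)$ under $\Pi_0$ and at most $1/4+o(1)$ under $\Pi_1$. This contradicts the total variation bound.

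For part 2, choose $M>0$ and a subsequence on which $\zeta_N\ge2M$. Choose $K_0$ with $\liminf\inf_{\mathcal P_N}P(V_N\le K_0^2)\ge1/2$. Under $\Pi_0$, (4) gives

$$P(\sqrt N\hat\tau\le cM)\ge\tfrac12+\tfrac12\{\Phi(cM/K_0)-\tfrac12\}-o(1).$$

Under $\Pi_1$, the same probability is at most $P(\hat\tau\le\tau_N)+o(1)=\frac12+o(1)$. This is again a contradiction. ∎

*Proof of Corollary 3.2.* Direct calculation gives $E[3D_{it}\Delta b_{it}]=E[\partial b_{it}]$. Here $\zeta_N\ge\sqrt L\to\infty$ and $\sqrt NL/G\to0$, so Case 2 applies for every $M$. The prior $\Pi_0$ is already supported on the restricted class.

Under $\Pi_1$, keep $\gamma_0$ but change the treatment density in period $t$ to $(1+\varsigma_t\mu d)/2$. The $\varsigma_t$ are independent fair signs, common to all units, and they form part of the design distribution. Averaging over them makes each unit's history uniform, and (P) still holds.

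All signs are positive with probability $2^{-T}$, so the new law of the data is at least $2^{-T}$ times the old one. The proof of part 1 then applies with $2^{-T-2}$ in place of $1/4$ in (14). ∎
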